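# Taking More Moments: The Computational Price of Noise-Oblivious Distributional Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor is robust in the *noise-oblivious* sense if it stays close to the true conditional expectation on every distribution in a family, whatever the label noise. Minimax regret and adversarial moment methods pursue this goal by handling the distributions one at a time. Agarwal and Zhang (2022) asked whether that enumeration can be avoided.

We establish a tight trade-off for linear regression in $d$ dimensions. For every even $k$, one convex program on $\tilde O(d^{k/2})$ samples approximates the optimal worst-case distance within a factor $3B^{1/k}$. The worst case is over all covariate shifts whose Rényi divergence of order $k/(k-2)$ is at most $\log B$. No assumption is made on the covariates. For $\chi^2$-balls of constant radius the factor is constant, whereas the factor of least squares is unbounded.

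We then prove that $B^{1/k}$ is optimal up to a universal constant for statistical query algorithms, even with nearly $d^{(k+1)/2}$ samples. In particular, under uniform misspecification and density ratios at most $B$, achieving a factor $K$ costs $d^{\Theta(\log B/\log K)}$. With unlimited computation, a number of samples linear in $d$ suffices.

## 1 Introduction

A regression model that is accurate on average can be far off on a rare subpopulation, and a shift in the covariates can make that subpopulation common. Distributionally robust optimization guards against this by minimizing the largest loss over a family $\mathcal D$ of distributions. The loss includes label noise, however, so the noisiest distributions receive the most attention.

Hastings, Jung, Peale and Syrgkanis (2024) argue for a goal that ignores the noise. With $h_0(X)=\mathbb E[Y\mid X]$ and a hypothesis class $\mathcal H$, it is to make

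$$\operatorname{err}_{\mathcal D}(\hat h):=\sup_{D\in\mathcal D}\|\hat h-h_0\|_{L^2(D)}\quad\text{comparable to}\quad \mathrm{OPT}_{\mathcal D}:=\inf_{h\in\mathcal H}\operatorname{err}_{\mathcal D}(h).$$

They approach it through the adversarial moment problem

$$\min_{h\in\mathcal H}\ \max_{D\in\mathcal D}\ \max_{f\in\operatorname{star}(\mathcal H-\mathcal H)}\mathbb E_D\big[2(Y-h(X))f(X)-f(X)^2\big],\tag{1}$$

where $\operatorname{star}(\mathcal H-\mathcal H)=\{t(h-h'):h,h'\in\mathcal H,\ t\in[0,1]\}$. This is a close relative of the minimax regret objective of Agarwal and Zhang (2022).

The provable algorithms for both objectives visit every member of $\mathcal D$. Agarwal and Zhang asked how to avoid this, and Hastings et al. report empirical savings for finitely many groups. The usual uncertainty sets are divergence balls, which cannot be enumerated at all. Over such a ball, the inner problem in (1) is not jointly concave in $(D,f)$, even for linear $\mathcal H$. We ask what an efficient learner can guarantee there.

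The learner receives i.i.d. samples whose covariates follow an unknown distribution $P$. For even $k\ge2$ and $B\geq1$, define

$$\mathcal D_k(B):=\Big\{D\ll P:\ \|dD/dP\|_{L^{k/(k-2)}(P)}\le B^{2/k}\Big\}.$$

This is the Rényi ball of order $k/(k-2)$ and radius $\log B$, and it grows with $k$. The family $\mathcal D_2(B)$ consists of the shifts with density ratio at most $B$, so it contains every subpopulation of mass at least $1/B$. The family $\mathcal D_4(B)$ is the ball $\chi^2(D\|P)\le B-1$.

**Main Theorem** (informal; see Corollary 4.4 and Theorem 5.1). *Let $\mathcal H$ be a linear class in $d$ dimensions. Fix an even $k$, a radius $B\geq 2^{k/2}$ and an accuracy $\gamma$.*

1. *A polynomial-time algorithm with $\tilde O(d^{k/2})$ samples achieves*
$$\mathbb E\operatorname{err}_{\mathcal D_k(B)}(\hat h)\le 3B^{1/k}\,\mathrm{OPT}_{\mathcal D_k(B)}+\gamma .$$
2. *If $B^{1/k}>800$, no efficient statistical query algorithm can replace the constant $3$ by $1/5000$, even with $d^{k/2+0.49}$ samples.*

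The algorithm replaces the search over distributions by a single moment problem of higher order under $P$. The right test functions are the powers $(h-h')^{k-1}$, which form a nonconvex set. We enlarge that set to a convex one. The enlargement does not increase the effect of misspecification, but it takes more samples to average out the noise. The lower bound shows that a price of this kind must be paid.

### Our Contributions

1. A $k$-th order version of the adversarial moment objective that controls all of $\mathcal D_k(B)$ at once (Section 2).
2. A finite sample bound that is linear in $d$ when computation is unlimited (Section 3).
3. A polynomial-time algorithm for linear spaces and reproducing kernel Hilbert spaces. It needs no group labels and no knowledge of $P$, the noise or the approximation error (Section 4).
4. A matching statistical query lower bound, which also applies to improper learners and to minimax regret (Section 5).

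### 1.1 Related Work

**Distributionally Robust Optimization.** Group DRO (Sagawa et al., 2020) and optimization over divergence balls (Duchi and Namkoong, 2021) minimize the worst-case loss. For linear models these are convex problems, but they are sensitive to uneven noise. The sample complexity of the minimax loss over finitely many distributions is studied by Zhang et al. (2024), Peng (2024) and Hanashiro et al. (2026). Their bounds grow at least linearly in the number of distributions.

**Misspecification under Covariate Shift.** The closest statistical result is that of Amortila, Cao and Krishnamurthy (2024). They assume that some hypothesis is uniformly close to $h_0$. They show that least squares can amplify this error by $\sqrt B$ on $\mathcal D_2(B)$, and they give an estimator with constant amplification. That estimator solves a nonconvex min-max problem. To our knowledge, no earlier polynomial-time algorithm has a dimension-free factor of smaller order than $\sqrt B$ for arbitrary covariates. For sup-norm error, a dimension-dependent amplification is known to be necessary (Du et al., 2020; Lattimore et al., 2020).

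**Method of Moments & Multiaccuracy.** Our estimator is an adversarial moment estimator in the sense of Dikkala et al. (2020). It is also related to the polyhedral estimates of Juditsky and Nemirovski (2018). Multiaccuracy and multi-group learning (Kim et al., 2019; Okoroafor, 2026) handle large collections of groups by assuming an optimization oracle, which we do not assume.

The factor $3$ comes from the minimum-distance argument of Yatracos (1985). We also use the leverage reweighting of Cohen et al. (2015), and the idea of bounding a random tensor by a matrix unfolding (Richard and Montanari, 2014).

**Statistical Query Lower Bounds.** We work in the model of Feldman et al. (2017) and use the hidden-direction method of Diakonikolas, Kane and Stewart (2017). Matching moments by duality follows Diakonikolas et al. (2021). Our addition is a hard instance that reaches the exponent $1/k$ with constants independent of $k$.

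## 2 Robust Solutions via Higher-Order Moment Violation

Throughout, $|Y|\le1$ and the noise is otherwise arbitrary. All distributions share the conditional expectation $h_0$, and $k\geq 2$ is even. We write $\|\cdot\|_p$ for the norm of $L^p(P)$ and

$$\epsilon_p:=\inf_{h\in\mathcal H}\|h-h_0\|_p .$$

The letter $C$ denotes universal constants. We first relate the worst-case distance to a single norm.

**Lemma 2.1** (Sandwich Bounds). *Every $h$ satisfies $\operatorname{err}_{\mathcal D_k(B)}(h)\le B^{1/k}\|h-h_0\|_k$. If $B\ge2^{k/2}$, then also $\operatorname{err}_{\mathcal D_k(B)}(h)\ge\|h-h_0\|_k$, and hence $\epsilon_k\le\mathrm{OPT}_{\mathcal D_k(B)}$.*

*Proof.* The upper bound is Hölder's inequality. For the lower bound put $g=h-h_0$. By truncation we may assume $0<\|g\|_k<\infty$. The function $w_0=(|g|/\|g\|_k)^{k-2}$ satisfies $\|w_0\|_{k/(k-2)}=1$ and $\mathbb E_Pw_0\le1$. Thus $w=w_0+1-\mathbb E_Pw_0$ is a probability density with $\|w\|_{k/(k-2)}\le2\le B^{2/k}$. Finally, $\mathbb E_P[wg^2]\ge\mathbb E_P[w_0g^2]=\|g\|_k^2$. ∎

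**Remark 2.2** (Least squares fails on $\chi^2$-balls). Let $p\le 1/4$. Take one feature $\phi$ that equals $1$ with probability $1-p$ and $p^{-1/2}$ with probability $p$. Let $h_0$ equal $-\sqrt p/(1-p)$ and $1$ at these two points.

The hypothesis $\sqrt p\,\phi$ is uniformly within $3\sqrt p$ of $h_0$, but least squares returns $0$. Mixing $P$ with weight $\sqrt p$ on the rare point gives a distribution with $\chi^2\le1$, on which the zero predictor has error at least $p^{1/4}$. The ratio is unbounded as $p\to0$.

Minimizing $\mathbb E(Y-h(X))^k$ does not solve the problem either, because for $k>2$ the minimizer depends on the noise. We use a criterion that is linear in $Y$:

$$V_k(h):=\sup_{f\in\operatorname{star}(\mathcal H-\mathcal H)}\mathbb E\big[k\,(Y-h(X))\,f(X)^{k-1}-(k-1)f(X)^k\big].$$

For $k=2$ this is the moment violation in (1) for the single distribution $P$.

**Lemma 2.3** (Completing the Power). *Let $\mathcal H\subseteq L^k(P)$. For all $h,h'\in\mathcal H$,*

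$$\big(\|h-h'\|_k-\|h'-h_0\|_k\big)_+^k\ \le\ V_k(h)\ \le\ \|h-h_0\|_k^k .$$

*Proof.* Conditioning on $X$ replaces $Y$ by $h_0(X)$. The upper bound is then Young's inequality $kzf^{k-1}-(k-1)f^k\le z^k$.

For the lower bound let $g=h'-h$, $s=\|g\|_k$ and $e=\|h'-h_0\|_k$. If $e\ge s$, take $f=0$. Otherwise, Hölder's inequality gives $\mathbb E[(h_0-h)g^{k-1}]\ge s^{k-1}(s-e)$. The test function $f=(1-e/s)g$ therefore has value at least $k(s-e)^k-(k-1)(s-e)^k=(s-e)^k$. ∎

**Theorem 2.4** (Population Limit). *Let $\mathcal H\subseteq L^k(P)$. If $\hat h\in\mathcal H$ and $V_k(\hat h)\le\inf_{\mathcal H}V_k+\delta$, then $\|\hat h-h_0\|_k\le3\epsilon_k+\delta^{1/k}$.*

*Proof.* Fix $h'\in\mathcal H$ and let $e=\|h'-h_0\|_k$. Lemma 2.3 gives $\|\hat h-h'\|_k-e\le(e^k+\delta)^{1/k}\le e+\delta^{1/k}$. Apply the triangle inequality and take the infimum over $h'$. ∎

## 3 Finite Sample Analysis

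From now on,

$$\mathcal H=\{\theta^\top\phi(\cdot):\|\theta\|_2\le A\}$$

for a known feature map $\phi:\mathcal X\to\mathbb R^d$. The features need not be bounded or have any moments. We write $\operatorname{clip}$ for projection onto $[-1,1]$. Clipping a prediction never moves it away from $h_0$.

**Theorem 3.1** (Unlimited Computation). *Let $\hat h$ minimize, to within $1/n$, the empirical version of $V_k$ for the class $\operatorname{clip}\circ\,\mathcal H$. Then*

$$\mathbb E\|\hat h-h_0\|_k\le3\epsilon_k+C(d/n)^{1/(2k)}.$$

*Proof.* Clipped linear functions form a VC-subgraph class of dimension $O(d)$. Their covering numbers at scale $u$ are therefore at most $(C/u)^{Cd}$ in $L^2$ of any probability measure. The integrand defining $V_k$ is a $C^k$-bounded, $C^k$-Lipschitz function of three such functions and one scalar in $[0,1]$.

The uniform entropy bound shows that its expected uniform deviation is at most $C^k\sqrt{d/n}$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Apply Theorem 2.4 to the clipped class, with $\delta$ equal to $1/n$ plus twice this deviation, and use Jensen's inequality. ∎

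For $k\ge\log_2B$, Lemma 2.1 turns this into an error of $6\epsilon_\infty+\gamma$ on $\mathcal D_k(B)$, with a sample size linear in $d$. The costs that appear in the next two sections are therefore computational.

## 4 Efficient Computation

### 4.1 Linear Spaces

Fix an accuracy $\gamma\in(0,1]$ and lift the features to

$$\Phi(x):=(1,\,2A\phi(x))^{\otimes k/2}.$$

We view $\Phi(x)$ as a vector in the space of symmetric tensors, whose dimension is $N=\binom{d+k/2}{k/2}$. Write $\Phi_i=\Phi(X_i)$ and set

$$\eta=\gamma/16,\qquad\lambda=\eta^k,\qquad\alpha=\eta^2/\log(2N).$$

For weights $w\in(0,1]^n$, define

$$\Sigma=\lambda I+\frac1n\sum_iw_i\Phi_i\Phi_i^\top,\qquad a_i=\sqrt{w_i/n}\;\Sigma^{-1/2}\Phi_i,\qquad\|z\|_{k,w}=\Big(\frac1n\sum_iw_iz_i^k\Big)^{1/k}.$$

Note that $\sum_ia_ia_i^\top\preceq I$. We identify a function with its vector of values on the sample. The *relaxed moment violation* of $z\in\mathbb R^n$ is

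$$V(z):=\min_{u\in\mathbb R^n}\Big\{\|u\|_{k,w}+2\Big\|\sum_i(z_i-u_i)\,a_ia_i^\top\Big\|_{\mathrm{op}}\Big\}.\tag{2}$$

This is a seminorm, being the infimal convolution of two seminorms. It splits a residual into a part that is small in $L^k$ and a part that looks like noise. In dual form, it is the moment violation against polynomials $f=\Phi^\top Q\Phi$ that lie in the unit ball of the weighted $L^{k/(k-1)}$ norm and for which $\Sigma^{1/2}Q\Sigma^{1/2}$ has nuclear norm at most $2$.

> **Algorithm 1** (Higher-Order Adversarial Moments)
>
> 1. Set $w_i=1$ for all $i$. While some $i$ has $\|a_i\|^2>\alpha$, halve $w_i$ and update $\Sigma$ and the vectors $a_1,\dots,a_n$.
> 2. Find $\tilde h\in\mathcal H$ with $V(Y-\tilde h)\le\min_{h\in\mathcal H}V(Y-h)+\eta$. This is one convex program in $(\theta,u)$.
> 3. Output $\hat h=\operatorname{clip}\circ\,\tilde h$.

Step 1 does not use the labels. It is what removes the need for assumptions on $P$.

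**Lemma 4.1** (Reweighting). *Step 1 stops after at most $(2N/\alpha)\log(1+\max_i\|\Phi_i\|^2/\lambda)$ halvings. At that point at most $2N/\alpha$ weights differ from $1$.*

The next lemma says that the relaxation still detects the full $L^k$ distance between two hypotheses.

**Lemma 4.2** (The Relaxation Is Exact on Hypotheses). *If $g\in\mathcal H-\mathcal H$ and $\|g\|_{k,w}\ge\eta$, then $V(g)=\|g\|_{k,w}$.*

*Proof.* Taking $u=g$ in (2) gives $V(g)\le s:=\|g\|_{k,w}$. We prove the reverse inequality.

Write $g=v^\top(2A\phi)$ with $\|v\|\le1$. Symmetrized tensor products of $(0,v)$ and $(1,0)$ give vectors $c,c'$ of norm at most $1$ with

$$c^\top\Phi=g^{k/2},\qquad c'^\top\Phi=g^{k/2-1}.$$

The weights $w_i/n$ sum to at most $1$, and $\eta\le\min\{1,s\}$. Therefore

$$c^\top\Sigma c\le s^k+\eta^k\le2s^k,\qquad c'^\top\Sigma c'\le s^{k-2}+\eta^k\le2s^{k-2}.$$

It follows that for every $z\in\mathbb R^n$,

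$$\frac1n\sum_iw_iz_i\,g(X_i)^{k-1}=(\Sigma^{1/2}c)^\top\Big(\sum_iz_ia_ia_i^\top\Big)(\Sigma^{1/2}c')\le2s^{k-1}\Big\|\sum_iz_ia_ia_i^\top\Big\|_{\mathrm{op}}.$$

Now fix $u$. Apply this bound to $z=g-u$, and Hölder's inequality to $u$:

$$s^k=\frac1n\sum_iw_i\,g(X_i)\,g(X_i)^{k-1}\le s^{k-1}\Big(\|u\|_{k,w}+2\Big\|\sum_i(g(X_i)-u_i)a_ia_i^\top\Big\|_{\mathrm{op}}\Big).$$

Divide by $s^{k-1}$ and minimize over $u$. ∎

We can now state the main algorithmic result. Its proof, and that of Lemma 4.1, are in Appendix A.

**Theorem 4.3** (Efficient Solution for Linear Spaces). *For every distribution of $(X,Y)$ with $|Y|\le1$, if $n\ge C(16/\gamma)^{2k}N\log(2N)$, then Algorithm 1 satisfies*

$$\mathbb E\|\hat h-h_0\|_k\le3\epsilon_k+\gamma .$$

*Its running time is polynomial in $n$ and $\log(2+A\max_i\|\phi(X_i)\|)$.*

Running the algorithm with accuracy $\gamma B^{-1/k}$ and applying Lemma 2.1 gives the robustness guarantee.

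**Corollary 4.4** (Robustness without Enumeration). *With $n\ge CB^2(16/\gamma)^{2k}N\log(2N)$ samples,*

$$\mathbb E\operatorname{err}_{\mathcal D_k(B)}(\hat h)\le3B^{1/k}\epsilon_k+\gamma .$$

*Here $\epsilon_k\le\epsilon_\infty$ always, and $\epsilon_k\le\mathrm{OPT}_{\mathcal D_k(B)}$ when $B\ge2^{k/2}$.*

For the ball $\chi^2\le3$, this is a factor $3\sqrt2$ with $\tilde O(d^2)$ samples. If $P$ is the uniform mixture of $M$ groups, then every group lies in $\mathcal D_2(M)$. The expected worst-group error is then at most $3M^{1/k}\epsilon_k+\gamma$, although the algorithm never sees a group label.

### 4.2 Reproducing Kernel Hilbert Spaces

Algorithm 1 uses the lifted features only through their inner products. For a kernel $\kappa$, these equal $(1+4A^2\kappa(x,x'))^{k/2}$.

**Theorem 4.5** (Efficient Solution for RKHS). *Let $\mathcal H$ be the ball of radius $A$ in an RKHS with $\kappa(x,x)\le R^2$. Run Algorithm 1 with $\alpha=\eta^2/\log(2n)$. Then $\mathbb E\|\hat h-h_0\|_k\le3\epsilon_k+\gamma$, with sample size and running time $\big(2(1+AR)/\gamma\big)^{O(k)}$.*

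## 5 Limits of Efficient Computation

A statistical query (SQ) algorithm sees the data only through an oracle. Given a query $f:\mathcal X\times\mathcal Y\to[0,1]$ with mean $p$, the oracle $\mathrm{VSTAT}(n)$ returns any number within

$$\max\big\{1/n,\ \sqrt{p(1-p)/n}\big\}$$

of $p$. This is the accuracy that $n$ samples provide. The parameter $n$ thus stands for the sample size, and the number of queries for the running time. Queries may be adaptive and randomized, and the output may be any function.

### 5.1 A Matching Lower Bound

**Theorem 5.1** (SQ Lower Bound). *For each $\nu\in(0,1/2)$ there is $d_0$ such that the following holds. Let $d\ge d_0$, let $k\geq 2$ be even, and let $800<B^{1/k}\le d^{\nu/4}/\sqrt k$. Take $\mathcal H=\{x\mapsto\theta^\top x:\|\theta\|_2\le1\}$ on $\mathbb R^d$.*

*Suppose an algorithm makes at most $\exp(d^\nu/5)$ queries to $\mathrm{VSTAT}(n)$, where $n\le d^{(k+1)(1/2-\nu)}$. Then there are a distribution of $(X,Y)$ with $Y\in\{\pm1\}$, a target $D\in\mathcal D_2(B)$ and valid oracle answers such that*

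$$\epsilon_\infty\le400\,B^{-1/k}\qquad\text{but}\qquad\mathbb E\|\hat h-h_0\|_{L^2(D)}\ge\frac15 .$$

*Moreover, some $h\in\mathcal H$ equals $h_0$ almost surely under $D$.*

The hard instance hides a subpopulation of mass $1/B$ at distance about $\sqrt k\,B^{1/k}$ along an unknown direction. The labels on that subpopulation are strongly biased. We perturb the rest of the population so that all moments of degree at most $k$ agree with those of Gaussian covariates and random labels. The proof is in Appendix B.

The target lies in $\mathcal D_2(B)\subseteq\mathcal D_k(B)$, and $\mathrm{OPT}_{\mathcal D_k(B)}\le\epsilon_\infty$. Since $400/5000+1/10<1/5$, the second part of the Main Theorem follows for any $\gamma\le1/10$, on taking $\nu$ small.

**Corollary 5.2** (The Price of a Factor $K$). *Fix $K\ge6$, $B\ge(5000K)^2$ and $\gamma=1/10$, and let $d\to\infty$. The guarantee*

$$\mathbb E\operatorname{err}_{\mathcal D_2(B)}(\hat h)\le K\epsilon_\infty+\gamma$$

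*can be achieved with $d^{O(\log B/\log K)}$ samples and time. Every SQ algorithm that achieves it needs either $n\ge d^{\Omega(\log B/\log K)}$ or $\exp(d^{\Omega(1)})$ queries. The constants in the exponents are universal.*

*Proof.* For the upper bound, use Corollary 4.4 with the smallest even $k$ satisfying $3B^{1/k}\le K$. For the lower bound, use Theorem 5.1 with $\nu=1/4$ and the largest even $k$ satisfying $B^{1/k}\ge5000K$. In both cases $k=\Theta(\log B/\log K)$. ∎

**Remark 5.3** (Minimax regret). In Theorem 5.1, the best worst-case square-loss regret over $\mathcal D_2(B)$ is at most $\epsilon_\infty^2$. The regret of $\hat h$ on $D$ equals $\|\hat h-h_0\|_{L^2(D)}^2$. The approximation factor for minimax regret is therefore $\Omega(B^{2/k})$. In particular, no SQ algorithm whose query count and $n$ are polynomial in $d$, $B$ and $1/\gamma$ approximates minimax regret over $\mathcal D_2(B)$ within a factor $B^{o(1)}$. For such algorithms, this rules out a general positive answer to the question of Agarwal and Zhang, already for linear regression.

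**Remark 5.4** (Balls of constant radius). For $k\ge4$, apply Theorem 5.1 with $k-2$ in place of $k$. Let $t=B^{-2/k}$. The mixture $(1-t)P+tD$ lies in $\mathcal D_k(2^{k/2})$, and the expected error on it is at least $B^{-1/k}/5$. Meanwhile $\epsilon_\infty\le400B^{-1/(k-2)}$, so the ratio is unbounded in $B$. Any constant factor on this fixed ball thus requires $n\ge d^{(k-1)/2-o(1)}$ for an efficient SQ algorithm. For the $\chi^2$-ball this is $d^{3/2-o(1)}$.

### 5.2 Discussion

Our bounds match for sample sizes from $\tilde O(d^{k/2})$ up to nearly $d^{(k+1)/2}$. We do not know whether the factor $B^{1/k}$ is already attainable with about $d^{(k-1)/2}$ samples. The lower bound is unconditional in the SQ model, but it is not a statement about all polynomial-time algorithms.

The upper bound competes with the best worst-case distance, which can exceed the best worst-case regret. On the smaller family $\mathcal D_2(B)$, it improves on $\sqrt B$ when the approximation error is measured by $\epsilon_k$ or $\epsilon_\infty$. Whether the same is possible relative to $\mathrm{OPT}_{\mathcal D_2(B)}$ remains open. So does the case of Rényi orders that do not correspond to an even $k$.

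## A Proofs from Section 4

### A.1 Proof of Lemma 4.1

Let $\tau_i=\|a_i\|^2$, and let $\Sigma_{-i}$ be $\Sigma$ without its $i$-th summand. By the Sherman–Morrison formula,

$$\tau_i=\frac{s_i}{1+s_i},\qquad s_i=\frac{w_i}n\,\Phi_i^\top\Sigma_{-i}^{-1}\Phi_i .$$

Halving $w_i$ therefore reduces $\tau_i$ by at most a factor of $2$. It does not reduce any other $\tau_{i'}$, because $\Sigma$ only decreases. So every index whose weight has been halved satisfies $\tau_i>\alpha/2$ from then on. Since $\sum_i\tau_i\le N$, there are at most $2N/\alpha$ such indices.

Each halving multiplies $\det\Sigma$ by $1-\tau_i/2\le e^{-\alpha/2}$. The determinant starts at no more than $(\lambda+\max_i\|\Phi_i\|^2)^N$ and never falls below $\lambda^N$. This bounds the number of halvings. ∎

### A.2 Proof of Theorem 4.3

Fix $h\in\mathcal H$ with $\|h-h_0\|_k<\infty$. Put $g=\tilde h-h$ and $\xi_i=Y_i-h_0(X_i)$.

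**The noise.** We use the following inequality (Tropp, 2015, Theorem 4.1.1). For fixed symmetric $N\times N$ matrices $M_i$ and independent uniform signs $\sigma_i$,

$$\mathbb E\Big\|\sum_i\sigma_iM_i\Big\|_{\mathrm{op}}\le\Big(2\log(2N)\,\Big\|\sum_iM_i^2\Big\|_{\mathrm{op}}\Big)^{1/2}.$$

Condition on the covariates. This fixes the $a_i$, and the $\xi_i$ are independent and centered. After Step 1,

$$\sum_i(a_ia_i^\top)^2=\sum_i\|a_i\|^2a_ia_i^\top\preceq\alpha I .$$

Take $u=0$ in (2), symmetrize, and use $|Y_i|\le1$:

$$\mathbb E\,V(\xi)\le4\,\mathbb E\Big\|\sum_i\sigma_iY_ia_ia_i^\top\Big\|_{\mathrm{op}}\le4\sqrt{2\alpha\log(2N)}\le6\eta .$$

**The error on the sample.** Since $V$ is a seminorm, Step 2 gives

$$V(g)\le V(Y-\tilde h)+V(Y-h)\le2V(Y-h)+\eta .$$

Also $V(Y-h)\le\|h_0-h\|_{k,w}+V(\xi)$. By Lemma 4.2, $\|g\|_{k,w}\le\max\{\eta,V(g)\}$. Since $w_i\le1$, Jensen's inequality gives $\mathbb E\|h_0-h\|_{k,w}\le\|h_0-h\|_k$. Together,

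$$\mathbb E\|g\|_{k,w}\le2\|h-h_0\|_k+13\eta .\tag{3}$$

**The error on the population.** Let $\bar g=\min\{|g|,2\}$, and let $P_n$ be the empirical distribution of the covariates. Let $\Delta$ be the largest value of $|P(S)-P_n(S)|$ over halfspaces $S$ in feature space. The VC inequality gives $\mathbb E\Delta\le C\sqrt{d/n}$.

Each set $\{|g|>t\}$ is a disjoint union of two halfspaces. Integrating over $t\in[0,2]$ against $kt^{k-1}$, and then using Lemma 4.1, we obtain

$$\|\bar g\|_k^k\le\frac1n\sum_i\bar g(X_i)^k+2^{k+1}\Delta\le\|g\|_{k,w}^k+2^k\Big(\frac{2N}{\alpha n}+2\Delta\Big).\tag{4}$$

Since $N\ge d$ and $k+2\le2k$, the assumed sample size makes the expectation of the last bracket at most $\eta^k$. Taking $k$-th roots and using Jensen's inequality gives $\mathbb E\|\bar g\|_k\le\mathbb E\|g\|_{k,w}+2\eta$.

Pointwise,

$$|\hat h-h_0|\le|\operatorname{clip}\tilde h-\operatorname{clip}h|+|\operatorname{clip}h-h_0|\le\bar g+|h-h_0| .$$

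With (3), this yields $\mathbb E\|\hat h-h_0\|_k\le3\|h-h_0\|_k+15\eta$. Take the infimum over $h$.

**Running time.** Lemma 4.1 bounds the cost of Step 1 and the bit length of the weights. In Step 2, the point $(\theta,u)=(0,Y)$ has value at most $1$, so we may restrict to $\|u\|_{k,w}\le1$. We are then minimizing an explicit convex function of $d+n$ variables over a bounded convex set. Its subgradients require one extreme eigenvector of an $N\times N$ matrix. The ellipsoid method reaches accuracy $\eta$ in the stated time. ∎

### A.3 Proof of Theorem 4.5

Work in the span of $\Phi_1,\dots,\Phi_n$, which has dimension at most $n$. Projecting $c$ and $c'$ onto this span does not change their values on the sample, so Lemma 4.2 still holds. Likewise, $\theta$ may be restricted to the span of the $\phi(X_i)$. Three estimates in the preceding proofs change.

1. The matrix inequality applies with $n$ in place of $N$. The new value of $\alpha$ again gives $\mathbb E\,V(\xi)\le6\eta$.
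2. We have $\sum_i\tau_i\le\max_i\|\Phi_i\|^2/\lambda\le N':=\big((1+4A^2R^2)/\eta^2\big)^{k/2}$, and initially $\log\det(\Sigma/\lambda)\le N'$. So Step 1 makes at most $2N'/\alpha$ halvings and changes at most that many weights.
3. The map $t\mapsto\min\{|t|,2\}^k$ is $k2^{k-1}$-Lipschitz. By symmetrization and contraction, $\mathbb E\sup_{g\in\mathcal H-\mathcal H}(P-P_n)\bar g^k\le Ck2^kAR/\sqrt n$.

The bracket in (4) can thus be replaced by a nonnegative quantity with expectation at most $2N'/(\alpha n)+CkAR/\sqrt n$. This is at most $\eta^k$ for the stated sample size, and the rest of the proof is unchanged. ∎

## B Proofs from Section 5

Let $G$ be the standard Gaussian measure on $\mathbb R$. Define

$$b=\sqrt k,\qquad T=20b,\qquad S=bB^{1/k}/40,\qquad L=2S,$$

$$I=[-b,b],\qquad J=\{t:S\le|t|\le L\},\qquad\|p\|_I=\int_I|p|\,dG .$$

The assumption $B^{1/k}>800$ says that $S>T$.

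### B.1 Preliminary Lemmas

**Lemma B.1.** *If $p$ is a polynomial of degree at most $m\le k$ and $|t|\ge b$, then $|p(t)|\le10^k(|t|/b)^m\|p\|_I$.*

*Proof.* Expand $p(bs)$ in the Legendre polynomials $P_i(s)$. These satisfy $|P_i|\le1$ on $[-1,1]$ and $|P_i(s)|\le(2|s|)^i$ for $|s|\ge1$. The $i$-th coefficient has absolute value at most $\frac{2i+1}{2b}\int_I|p(t')|\,dt'$. Hence

$$|p(t)|\le(m+1)^2\Big(\frac{2|t|}b\Big)^m\frac1{2b}\int_I|p(t')|\,dt' .$$

On $I$ the Gaussian density is at least $e^{-k/2}/\sqrt{2\pi}$, and $\sqrt{2\pi}\le2b$. The claim follows from $(k+1)^2\le3^k$ and $6\sqrt e<10$. ∎

**Lemma B.2** (Moment Matching). *There is a probability density $\rho$ with respect to $G$, supported on $[-L,L]$, whose even and odd parts $\rho_e,\rho_o$ have the following properties.*

1. *$\int p\rho\,dG=\int p\,dG$ for every polynomial $p$ of degree at most $k$.*
2. *$\int_J\rho_e\,dG=1/B$, and $\rho_o(t)/\rho_e(t)=t/L$ on $J$.*
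3. *$|\rho_o(t)/\rho_e(t)-t/L|\le400B^{-1/k}$ wherever $\rho_e(t)>0$.*
4. *$\rho\le3e^{L^2/2}$.*

*Proof.* Write $\mathbb E_J$ for expectation under $G$ conditioned on $J$. Consider the linear functionals

$$\Lambda_e(p)=\int_{|t|>T}p\,dG-\frac1B\,\mathbb E_J[p]\quad(\deg p\le k),\qquad\Lambda_o(p)=-\frac1B\,\mathbb E_J[t\,p(t)]\quad(\deg p\le k-1).$$

By the choice of $S$, we have $(10L/b)^k/B=2^{-k}\le1/4$. Since $\int t^{2k}dG=(2k-1)!!\le k^k$, we also have

$$\int_{|t|>T}\Big(\frac{10|t|}b\Big)^kdG\le2^{-k}\int\Big(\frac tb\Big)^{2k}dG\le\frac14 .$$

Lemma B.1 now gives $|\Lambda_e(p)|\le\frac12\|p\|_I$ and $|\Lambda_o(p)|\le\frac b4\|p\|_I$.

By the Hahn–Banach theorem in $L^1(I,G)$, these functionals are represented by integration against functions $u_e,u_o$ supported on $I$, with $|u_e|\le1/2$ and $|u_o|\le b/4$. Reflecting $t\mapsto-t$ preserves $\Lambda_e$ and negates $\Lambda_o$. We may therefore take $u_e$ even and $u_o$ odd. Set

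$$\rho_e=\mathbf 1_{[-T,T]}+u_e+\frac{\mathbf 1_J}{B\,G(J)},\qquad\rho_o=\frac1L\Big(u_o+\frac{t\,\mathbf 1_J}{B\,G(J)}\Big),\qquad\rho=\rho_e+\rho_o .$$

By construction, $\int p\rho_e\,dG=\int p\,dG$ for $\deg p\le k$, and $\int p\rho_o\,dG=0$ for $\deg p\le k-1$. Also $\int t^k\rho_o\,dG=0$, because $k$ is even. This proves property 1. Property 2 holds because $J$ is disjoint from $[-T,T]$.

On $I$ we have $\rho_e\ge1/2$, so $|\rho_o/\rho_e|\le b/(2L)$, while $|t/L|\le b/L$. For $b<|t|\le T$ we have $\rho_o=0$ and $|t/L|\le T/L=400B^{-1/k}$. This proves property 3. It also shows that $|\rho_o|\le\rho_e$ everywhere, so $0\le\rho\le2\rho_e$.

Finally, $G(J)\ge2Se^{-L^2/2}/\sqrt{2\pi}\ge e^{-L^2/2}$, which gives property 4. ∎

### B.2 The Hard Instances

Let $Q_0$ be the law under which $X\sim N(0,I_d)$ and $Y$ is an independent uniform sign. For a unit vector $v$, let $Q_v$ have density $\rho(y\,v^\top x)$ with respect to $Q_0$.

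Under $Q_v$, the covariate law $P_v$ has density $\rho_e(v^\top x)$ with respect to $N(0,I_d)$. The conditional expectation of the label is

$$h_v(x)=\rho_o(v^\top x)/\rho_e(v^\top x).$$

By Lemma B.2, the hypothesis $x\mapsto v^\top x/L$ is $P_v$-almost surely within $400B^{-1/k}$ of $h_v$.

Let $D_v$ be $P_v$ conditioned on $v^\top X\in J$. Its density ratio is at most $B$. Under $D_v$ we have $h_v(X)=v^\top X/L$ and $|h_v(X)|\ge1/2$. Since $D_{-v}=D_v$ and $h_{-v}=-h_v$, the triangle inequality shows that every function $\hat h$ satisfies

$$\max\big\{\|\hat h-h_v\|_{L^2(D_v)},\ \|\hat h-h_{-v}\|_{L^2(D_{-v})}\big\}\ge\frac12 .\tag{5}$$

Put $\Delta_v=dQ_v/dQ_0-1$. In the rest of this appendix, unmarked norms and inner products of functions are those of $L^2(Q_0)$.

**Lemma B.3** (Small Correlations). *We have $\|\Delta_v\|^2\le\chi:=3e^{L^2/2}$. If $|v^\top v'|\le r\le L^{-2}$, then $|\langle\Delta_v,\Delta_{v'}\rangle|\le4(L^2r)^{k+1}$.*

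*Proof.* The first claim follows from $\int\rho^2dG\le\sup\rho$.

Let $H_i$ be the orthonormal Hermite polynomials, and let $\hat\rho_i=\int H_i\rho\,dG$. By Lemma B.2, $\hat\rho_i=0$ for $1\le i\le k$. Since $YX$ is standard Gaussian under $Q_0$,

$$\langle\Delta_v,\Delta_{v'}\rangle=\sum_{i>k}\hat\rho_i^{\,2}\,(v^\top v')^i .$$

Mehler's formula states that $\sum_iH_i(t)^2s^i=(1-s^2)^{-1/2}e^{st^2/(1+s)}$ for $0\le s<1$. For $s=L^{-2}$ and $|t|\le L$, this is at most $4$. By Jensen's inequality, $\hat\rho_i^{\,2}\le\int H_i^2\rho\,dG$, and so $\sum_i\hat\rho_i^{\,2}L^{-2i}\le4$. To finish, use $r^i\le(L^2r)^{k+1}L^{-2i}$ for $i>k$. ∎

### B.3 Proof of Theorem 5.1

**Many directions.** Let $r=d^{-1/2+\nu/2}$ and $M=\lfloor e^{d^\nu/4}\rfloor$. By Hoeffding's inequality, two random normalized sign vectors have inner product larger than $r$ in absolute value with probability at most $2e^{-d^\nu/2}$. A union bound gives a set $\mathcal V$ of $M$ unit vectors whose pairwise inner products are at most $r$ in absolute value.

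The assumptions give $L^2=kB^{2/k}/400\le d^{\nu/2}/400$, so $L^2r\le d^{-1/2+\nu}/400$. By Lemma B.3 and the bound on $n$,

$$|\langle\Delta_v,\Delta_{v'}\rangle|\le\frac1{4n}\qquad\text{for distinct }v,v'\in\mathcal V.$$

The same holds within $-\mathcal V$.

**One query excludes few directions.** Fix a query $f$. Let $p_0$ and $p_v$ be its means under $Q_0$ and $Q_v$, and put $f_0=f-p_0$. Then $\|f_0\|^2\le p_0(1-p_0)$ and

$$\delta:=|p_v-p_0|=|\langle f_0,\Delta_v\rangle| .$$

Suppose that $\delta\le\|f_0\|/\sqrt{2n}$. Then

$$\delta^2\le\frac{p_0(1-p_0)}{2n}\le\frac{p_v(1-p_v)+\delta}{2n}\le\frac{\max\{p_v(1-p_v),\,\delta\}}n,$$

so $p_0$ is a valid answer of $\mathrm{VSTAT}(n)$ under $Q_v$.

Let $\mathcal S\subseteq\mathcal V$ be the set of directions for which $p_0$ is not valid. Each of them has $|\langle f_0,\Delta_v\rangle|>\|f_0\|/\sqrt{2n}$. Let $\sigma_v$ be the sign of $\langle f_0,\Delta_v\rangle$. By the Cauchy–Schwarz inequality,

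$$\frac{|\mathcal S|^2}{2n}\le\Big\|\sum_{v\in\mathcal S}\sigma_v\Delta_v\Big\|^2\le|\mathcal S|\,\chi+\frac{|\mathcal S|^2}{4n}.$$

Hence $|\mathcal S|\le4n\chi$. The same bound holds within $-\mathcal V$.

**Conclusion.** Under $Q_v$, let the oracle answer $p_0$ whenever that is valid, and $p_v$ otherwise. Fix the algorithm's random bits, and consider the run in which every answer is $p_0$. Its queries and its output $\hat h$ do not depend on $v$.

The fraction of $v\in\mathcal V\cup-\mathcal V$ for which the actual run differs from this one is at most

$$e^{d^\nu/5}\cdot\frac{4n\chi}M .$$

Both $k$ and $L^2$ are at most $d^{\nu/2}$, so $\log(4n\chi)=O(d^{\nu/2}\log d)$. The fraction is therefore at most $1/10$ once $d\ge d_0(\nu)$.

By (5), the function $\hat h$ has error at least $1/2$ for at least half of the directions. So the actual output has error at least $1/2$ for at least a $2/5$ fraction of them. Averaging over the random bits, there is a direction $v$ for which

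$$\mathbb E\|\hat h-h_v\|_{L^2(D_v)}\ge\frac15 .$$

The distribution $Q_v$ and the target $D_v$ have all the stated properties. ∎
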